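# ON EQUIVALENCE BETWEEN TWO AND MANY LINEAR CRITERIA IN OPTIMIZATION OVER THE EFFICIENT SET OF A POLYTOPE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $X=\{x\in R^n: Ax\le b\}$ be a nonempty polytope given by $m$ inequalities, and let the $p$ rows of a matrix $C$ be criteria to be maximized. A point $x\in X$ is efficient if no $y\in X$ dominates it, that is, satisfies $Cy\ge Cx$ and $Cy\ne Cx$. We write $X_E$ for the set of efficient points and consider

$$\max\{f(x): x\in X_E\}. \tag{1.1}$$

Let $e$ denote a row of ones. Benson's function [1]

$$r(x):=\max\{eC(y-x): y\in X,\ Cy\ge Cx\} \tag{1.2}$$

is concave and nonnegative on $X$, and vanishes there exactly on $X_E$. Muu and Luc [13] proved that, for convex $f$ and all $N$ above a finite threshold, every solution of the convex maximization problem

$$\max\{f(x)-Nr(x): x\in X\} \tag{1.3}$$

solves (1.1). We call such an $N$ *exact*. They also observed that $r$ depends only on $Cx$, so that the penalty involves only $\operatorname{rank}C$ nonlinear variables.

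It is therefore natural to ask how far the number of criteria can be lowered without changing $X_E$. The known reductions delete redundant criteria [6] or exploit linear dependence [11], and so require special structure. The general reformulation of vector linear programs in [10] raises the dimension of the outcome space by one. The case $p=2$ is usually treated as a special one, with algorithms of its own [2].

In this note we show that, with auxiliary variables, two criteria suffice for every polytope, and that the size grows only by a constant factor.

A *lift* of $S\subset R^n$ with $q$ criteria is a polyhedron $Y\subset R^n\times R^{n'}$, together with $q$ linear criteria $D$, such that $\pi(Y_E)=S$. Here $\pi$ is the projection onto $R^n$. The *size* of a lift is its number of inequalities. Our main result, Theorem 3.1, says that **$X_E$ has a bicriteria lift of size $6m+p$**. This holds for arbitrary real data, and for rational data the lift is computed in polynomial time. One lift serves all objectives $f$, and for convex $f$ it preserves every exact penalty parameter. Its penalty function is nonlinear in one variable only, whatever the rank of $C$.

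We also determine how far this reduction extends.

- Suppose the outcomes lie in $[0,1]^p$ and integer weights up to $2^\ell$ generate $X_E$. A reduction to $q$ criteria, $2\le q<p$, that is independent of $X$ needs $\Theta((p-q)\ell)$ additional inequalities (Theorem 4.1).
- For bounded rational mixed-integer programs, two criteria suffice at polynomial cost if additional binary variables are allowed (Theorem 4.2).
- For unbounded polyhedra, three criteria suffice and two in general do not (Theorem 5.1).
- In general no criterion can be saved if efficient points must be lifted continuously. The same holds for convex semialgebraic lifts when $X$ is a ball (Proposition 5.2).

These results concern representation. We do not claim a faster algorithm for (1.1).

The closest earlier work is that of Sugishita and Carvalho [17] and of Ketkov and Prokopyev [9]. They proved that linear bilevel programming is NP-complete with one upper-level variable. Such a theorem transfers the answer to a decision problem, whereas we reproduce the feasible set itself, at linear cost. For bilevel programs over polytopes this is done in Corollary 3.3.

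Several of our tools are borrowed. In [17] a linear program is already used to read all binary vectors from one parameter, and exponentially long parametric paths go back to Murty [12]. Inequalities like (2.1) occur in [3, 8]. The program (3.1) is the test for efficient faces used by Sayin [14].

We use two standard facts about linear criteria on a polyhedron. The first is due to Isermann [7] and implies the second.

**(E1)** A point is efficient if and only if it maximizes a combination of the criteria with strictly positive weights.

**(E2)** The smallest face containing an efficient point consists of efficient points.

Additive constants in criteria will be ignored.

## 2. A FOLDING CONSTRUCTION

Fix an integer $d\ge2$ and a number $T\ge0$. Let $Z$ be the set of $z\in R^d$ satisfying the $2d-1$ inequalities

$$z_{k+1}\ge \pm z_k-2^{d-k}T\quad(1\le k<d),\qquad z_d\le 2T. \tag{2.1}$$

Define $\zeta(t)\in R^d$ by

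$$\zeta_1(t):=t,\qquad \zeta_{k+1}(t):=|\zeta_k(t)|-2^{d-k}T. \tag{2.2}$$

Call $t$ *admissible* if $|t|\le 2^dT$. Let $\omega$ be the row with entries $\omega_k:=3^{d-k}$.

**Proposition 2.1.**

(i) *On $Z$ we have $|z_k|\le 2^{d-k+1}T$, and $\zeta(t)\in Z$ for admissible $t$.*

(ii) *For every $J\subset\{1,\dots,d\}$ there is an admissible $t_J$ with $\zeta_k(t_J)\ge T$ for $k\in J$ and $\zeta_k(t_J)\le -T$ for $k\notin J$.*

(iii) *For $z\in Z$ we have $\omega z-\omega\zeta(z_1)\ge\|z-\zeta(z_1)\|_1$.*

*Proof.* (i) From (2.1) we get $|z_d|\le2T$, and the bound follows by backward induction. For admissible $t$, forward induction gives the same bound for $\zeta_k(t)$. Hence $\zeta(t)\in Z$.

(ii) Put $\sigma_k=1$ for $k\in J$ and $\sigma_k=-1$ otherwise. Set $z_d=\sigma_dT$ and $z_k=\sigma_k(z_{k+1}+2^{d-k}T)$ for $k<d$. Backward induction gives

$$T\le\sigma_kz_k\le(2^{d-k+1}-1)T.$$

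Thus $z=\zeta(z_1)$, and we take $t_J=z_1$.

(iii) Let $\delta=z-\zeta(z_1)$. Then $\delta_1=0$ and $\delta_{k+1}\ge|z_k|-|\zeta_k(z_1)|\ge-|\delta_k|$. Whatever the sign of $\delta_{k+1}$, this implies $\delta_{k+1}\ge|\delta_{k+1}|-2|\delta_k|$. Therefore

$$\omega\delta\ge\sum_{k<d}(\omega_k-2\omega_{k+1})|\delta_k|+|\delta_d|\ge\|\delta\|_1.\qquad\square$$

Now let $V$ be a nonempty polyhedron and let $g_0,\dots,g_d$ be affine functions, with $g_1,\dots,g_d\ge0$ on $V$. Let $Y$ be the set of $w=(v,z,\eta)\in V\times Z\times R^d$ such that

$$\eta_k\le g_k(v),\quad \eta_k\le z_k\quad(1\le k\le d),\qquad e\eta\ge-2^d dT. \tag{2.3}$$

Thus $Y$ has $2d$ more variables and $4d$ more inequalities than $V$. We define a function $H$ and two criteria $D$ by

$$H(w):=g_0(v)+e\eta-\omega z,\qquad Dw:=\big(z_1,\ H(w)-3^dz_1\big). \tag{2.4}$$

Let $\rho$ be the function (1.2) of the pair $(Y,D)$. Put

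$$\Phi_t(v):=g_0(v)+\sum_{k=1}^d\min\{g_k(v),\zeta_k(t)\},\qquad g_J:=g_0+\sum_{k\in J}g_k .$$

By Proposition 2.1(ii), with the constant $\gamma_J:=\sum_{k\notin J}\zeta_k(t_J)$, we have on $V$

$$\Phi_{t_J}(v)\le g_J(v)+\gamma_J,\quad\text{with equality if } g_1(v),\dots,g_d(v)\le T. \tag{2.5}$$

So a single parameter runs through all $2^d$ objectives $g_J$.

**Proposition 2.2.**

(i) *Let $Qv$ be a possibly empty list of further linear criteria. A point $v\in V$ is the projection of a point of $Y$ efficient for $(Dw,Qv)$ if and only if, for some admissible $t$, it is efficient on $V$ for $(\Phi_t(v),Qv)$. For the empty list this means that $v$ maximizes $\Phi_t$.*

(ii) *If $V$ is a polytope, then so is $Y$, and*

$$\rho(w)=h(z_1)-H(w), \tag{2.6}$$

*where $h(t):=\max\{H(w):w\in Y,\ z_1=t\}$ is concave. For $v\in V$ and admissible $t$,*

$$\min\{\rho(v,z,\eta):(v,z,\eta)\in Y,\ z_1=t\}=\max_V\Phi_t-\Phi_t(v). \tag{2.7}$$

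(iii) *Regard $T$ as a further variable, and use the three criteria $z_1$, $T$ and $H(w)-3^dz_1-6^dT$. Then $v\in V$ is the projection of an efficient point if and only if it maximizes $\Phi_t$ for some $T\ge0$ and some admissible $t$.*

*Proof.* Put $\Psi(t,v):=\Phi_t(v)-\omega\zeta(t)$. If $w\in Y$ and $z_1=t$, then

$$\eta_k\le\min\{g_k(v),\zeta_k(t)\}+|z_k-\zeta_k(t)|.$$

Proposition 2.1(iii) therefore gives

$$H(w)\le\Psi(t,v). \tag{2.8}$$

Equality holds at the point $w(t,v)\in Y$ defined by $z=\zeta(t)$ and $\eta_k=\min\{g_k(v),\zeta_k(t)\}$. Each $\zeta_k$ is 1-Lipschitz, so $\Psi$ is Lipschitz in $t$ with constant $d+(3^d-1)/2\le3^d-1$. In particular, $\Psi(t,v)-3^dt$ is strictly decreasing in $t$.

(i) Let $w$ be efficient and $t=z_1$. If $v'$ dominated $v$ for $(\Phi_t,Q)$, then by (2.8) the point $w(t,v')$ would dominate $w$.

Conversely, let $v$ be efficient for $(\Phi_t,Q)$. Suppose that $w'\in Y$ is at least as good as $w(t,v)$ in all criteria, and put $t'=z_1'$. Then $t'\ge t$, $Qv'\ge Qv$, and

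$$\Psi(t,v')-3^dt\ \ge\ \Psi(t',v')-3^dt'\ \ge\ H(w')-3^dt'\ \ge\ \Psi(t,v)-3^dt .$$

Thus $\Phi_t(v')\ge\Phi_t(v)$. The efficiency of $v$ forces $Qv'=Qv$ and equality throughout the chain, whence $t'=t$. So $w(t,v)$ is efficient.

(ii) Boundedness follows from Proposition 2.1(i) and (2.3). The function $h$ is concave because $Y$ is convex. By (2.8), $h(t)=\max_V\Psi(t,\cdot)$, so $h(t)-(3^d-1)t$ is nonincreasing.

The sum of the two criteria is $H-(3^d-1)z_1$. If $Dw'\ge Dw$, then $z_1'\ge z_1$, so this sum at $w'$ is at most $h(z_1)-(3^d-1)z_1$. A maximizer $w'$ of $H$ subject to $z_1'=z_1$ attains the bound and satisfies $Dw'\ge Dw$. This proves (2.6). Then (2.7) follows from (2.8) and its equality case.

(iii) The constraints are linear in $(w,T)$ and imply $T\ge0$. Formula (2.2) defines $\zeta_k$ for all real $t$ and $T$, and it is $2^d$-Lipschitz in $T$. So $\Psi$ is Lipschitz in $T$ with a constant less than $6^d$. Hence $\Psi-3^dt-6^dT$ is strictly decreasing in both $t$ and $T$. The proof of (i) now applies with the pair $(t,T)$ in place of $t$. $\square$

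## 3. BICRITERIA AND CONVEX MAXIMIZATION FORMULATIONS

We have to choose $V$ and the $g_k$ so that two things hold. Every efficient face must appear in full at some $t_J$. No inefficient point may appear at any $t$, including the values between the $t_J$. We achieve both by letting the parameter steer a second point $u$, which $x$ must match or improve in every criterion.

Let $s_k(u):=b_k-A_ku$ be the $k$-th slack, and put

$$V:=\{(x,u):x\in X,\ u\in X,\ Cx\ge Cu\}.$$

For $I\subset\{1,\dots,m\}$ let $s_I:=\sum_{k\in I}s_k$ and $F_I:=\{u\in X:s_I(u)=0\}$. Consider the linear program

$$r_I:=\max\{eC(x-u):(x,u)\in V,\ s_I(u)\le0\}. \tag{3.1}$$

Its value is the maximum of $r$ over the face $F_I$. Whenever $r_I$ is finite, duality provides a multiplier $K_I\ge0$ for the last constraint. Let $K$ be at least as large as all these multipliers. Then, for every $I$ with $r_I$ finite,

$$eC(x-u)-Ks_I(u)\le r_I\qquad\text{for all }(x,u)\in V. \tag{3.2}$$

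We apply Section 2 with $d=m$, $v=(x,u)$ and

$$g_0:=eC(x-u)-K\sum_{k=1}^ms_k(u),\qquad g_k:=Ks_k(u)\quad(1\le k\le m). \tag{3.3}$$

For $T$ we take any upper bound of $g_1,\dots,g_m$ on $V$. If $J$ is the complement of $I$, then $g_J$ is the left side of (3.2). We write $\pi w=x$.

**Theorem 3.1.** *Let $X\subset R^n$ be a nonempty polytope given by $m$ inequalities, and let $C$ be any real $(p\times n)$-matrix. The polytope $Y\subset R^{2n+2m}$ defined above has $6m+p$ inequalities. With the two criteria (2.4) it has the following properties.*

(i) *$\pi(Y_E)=X_E$.*

(ii) *$\rho(w)\ge r(\pi w)$ on $Y$, and every vertex of $X$ is the projection of a point where equality holds.*

(iii) *For rational $A,b,C$, the constants $K,T$ can be chosen so that $Y$ and $D$ are computed in polynomial time.*

*Proof.* The set $V$ has $2n$ variables and $2m+p$ inequalities, which gives the counts.

(i) By Proposition 2.2(i), $\pi(Y_E)$ consists of the $x$ for which some $(x,u)$ maximizes some $\Phi_t$ on $V$.

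For every $t$, the function $\Phi_t(x,u)$ is the sum of $eCx$ and a function of $u$ alone. If $y\in X$ dominates $x$, then $(y,u)\in V$ and $\Phi_t(y,u)>\Phi_t(x,u)$. Hence $\pi(Y_E)\subset X_E$.

Now let $x\in X_E$. Put $I=\{k:s_k(x)=0\}$ and let $J$ be its complement. By (E2) we have $F_I\subset X_E$, so $r_I=0$. By (3.2), $g_J\le0$ on $V$, while $g_J(x,x)=0$. Thus $(x,x)$ maximizes $g_J$, and by (2.5) it maximizes $\Phi_{t_J}$. Hence $x\in\pi(Y_E)$.

(ii) Let $w=(x,u,z,\eta)\in Y$ and $t=z_1$, and let $y$ solve (1.2). Then $(y,u)\in V$ and $\Phi_t(y,u)-\Phi_t(x,u)=r(x)$. So (2.7) gives $\rho(w)\ge r(x)$.

If $x$ is a vertex, choose $I$ and $J$ as in (i). Then $F_I=\{x\}$ and $r_I=r(x)$. By (2.5) and (3.2),

$$\max_V\Phi_{t_J}-\Phi_{t_J}(x,x)\le r(x).$$

Now (2.7) yields the required point.

(iii) The programs (3.1) have polynomial encoding length. By the standard size estimates [15, Chapter 10], the multipliers $K_I$ can be chosen at most $2^L$, where $L$ is a fixed polynomial in the input length. We may assume that the same bound holds for the slacks on $X$. Take $K=2^L$ and $T=4^L$. None of the programs (3.1) has to be solved. $\square$

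*Remark.* The order $m+p$ is best possible. Let $X$ be the product of $k$ triangles with vertices $(3,0)$, $(2,2)$, $(0,3)$, and let the criteria be the $2k$ coordinates. The $2^k$ points with all blocks in $\{(3,0),(0,3)\}$ are efficient, and no midpoint of two of them is. By (E2), their efficient preimages in any lift have distinct sets of active inequalities. So every lift has size at least $k=(m+p)/5$.

By Theorem 3.1(i), Problem (1.1) is equivalent to $\max\{f(\pi w):w\in Y_E\}$ for every function $f$. By (2.6), the penalized form of this problem is

$$\max\{f(\pi w)+NH(w)-Nh(z_1):w\in Y\}. \tag{3.4}$$

For linear $f$, only the variable $z_1$ enters nonlinearly.

**Corollary 3.2.** *Let $f$ be convex on $X$ and $N\ge0$. Then (3.4) is a convex maximization problem with the same value as (1.3), and its solutions project to solutions of (1.3). If $N$ is exact, they project onto the set of solutions of (1.1).*

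*Proof.* By Theorem 3.1(ii),

$$f(\pi w)-N\rho(w)\le f(\pi w)-Nr(\pi w).$$

The convex function $f-Nr$ attains its maximum at a vertex of $X$, and equality holds at some preimage of that vertex. So the values agree, and solutions project to solutions.

If $N$ is exact, the common value is that of (1.1). Each solution of (1.1) has a preimage with $\rho=0$, and this preimage solves (3.4). $\square$

We turn to the converse reduction. Let $P\subset R^k\times R^l$ be a nonempty polytope given by $m$ inequalities, and put

$$f(x):=\min\{cy:(x,y)\in P\},\qquad S:=\{(x,y)\in P:cy=f(x)\}.$$

Every polyhedral convex function on a polytope has this form. The set $S$ is the feasible set of a linear bilevel program with upper-level variables $x$.

**Corollary 3.3.** *The set $S$ has a bounded bicriteria lift $Y$ of size $6m+k+2$. Moreover:*

(i) *maximizing $f$ is equivalent to maximizing the linear function $cy$ over $Y_E$;*

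(ii) *$Y_E$ is the feasible set of a linear bilevel program with one upper-level variable.*

*Proof.* As observed by Fülöp [5], $S$ is the efficient set of $P$ for the $k+2$ criteria $x_1,\dots,x_k,-ex,-cy$. Indeed, a dominating point must have the same $x$. Theorem 3.1 gives the lift and hence (i). By (2.6), a point is efficient exactly when it maximizes $H$ among the points with the same $z_1$. This is (ii). $\square$

## 4. REDUCTION IN THE OUTCOME SPACE

The lift of Section 3 uses the inequalities of $X$. We now consider reductions that depend on $x$ only through $Cx$. They apply even when $X$ has exponentially many facets.

Let $\mathcal X(p,M)$ be the class of pairs $(X,C)$ with the following properties: $X$ is a nonempty polytope, $C(X)\subset[0,1]^p$, and every efficient point maximizes $\lambda Cx$ for some $\lambda\in\{1,\dots,M\}^p$.

**Definition 4.1.** A *scheme* with $q$ criteria for $\mathcal X(p,M)$ is a polyhedron $U\subset R^p\times R^{n'}$ with $q$ linear criteria $D$ such that, for every $(X,C)\in\mathcal X(p,M)$, the set

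$$Y=\{(x,y):x\in X,\ (Cx,y)\in U\}$$

with the criteria $D(Cx,y)$ is a lift of $X_E$.

**Theorem 4.1.** *Let $2\le q<p$ and $M=2^\ell$ with an integer $\ell\ge1$. The least number $\nu$ of inequalities in a scheme with $q$ criteria for $\mathcal X(p,M)$ satisfies*

$$(p-q)\ell\le\nu\le4(p-q+2)\ell .$$

*Proof. Upper bound.* Let $p'=p-q+2$. Apply Section 2 with $V=X$, $d=p'\ell$, $T=M$ and

$$g_0=\sum_{i\le p'}C_ix,\qquad g_{ij}=2^jC_ix\quad(1\le i\le p',\ 0\le j<\ell).$$

Let $Q$ consist of the last $q-2$ rows of $C$. The $4d$ new inequalities and the $q$ criteria involve $x$ only through $Cx$, with coefficients independent of $(X,C)$.

Every $\Phi_t$ is a strictly increasing function of $C_1x,\dots,C_{p'}x$. So a point efficient for $(\Phi_t,Q)$ lies in $X_E$.

Conversely, let $x\in X_E$ maximize $\lambda Cx$ with $\lambda\in\{1,\dots,M\}^p$. Let $J$ record the binary digits of $\lambda_i-1$ for $i\le p'$. By (2.5), $\Phi_{t_J}$ equals $\sum_{i\le p'}\lambda_iC_ix$ up to a constant. Thus $x$ maximizes a strictly positive combination of $(\Phi_{t_J},Q)$ and is efficient for these criteria. Proposition 2.2(i) shows that we have a scheme.

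*Lower bound.* Let $(U,D)$ be a scheme with $\nu$ inequalities. Then $U$ has at most $2^\nu$ nonempty faces. Call a face $G$ *full* if $\dim\pi(G)=p$, and let $L_G$ be the linear space parallel to $G$. For a full face put

$$W_G:=\{\lambda\in R^p:\ \lambda\pi=\mu D\text{ on }L_G\text{ for some }\mu\in R^q\}.$$

Since $\pi(L_G)=R^p$, the vector $\lambda$ is determined by the restriction of $\lambda\pi$ to $L_G$. So $W_G$ is a linear space of dimension at most $q$. Its points are determined by some $q$ of their coordinates, and hence it contains at most $M^q$ points of $\{1,\dots,M\}^p$.

Choose $a\in(0,1)^p$ outside the projections of all faces that are not full. Given $\lambda\in\{1,\dots,M\}^p$, let $C$ be the identity and

$$X=\{x\in[0,1]^p:\lambda x\le\lambda a\}.$$

Then $X_E=\{x\in X:\lambda x=\lambda a\}$, so this pair belongs to $\mathcal X(p,M)$. Hence $a=\pi w$ for some $w\in Y_E$. By (E1), $w$ maximizes $\mu D$ on $Y$ for some $\mu>0$. The face $G$ of $U$ with $w$ in its relative interior is full.

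If $\xi\in L_G$ and $\lambda\pi\xi=0$, then $w\pm\varepsilon\xi\in Y$ for small $\varepsilon>0$, so $\mu D\xi=0$. Therefore $\mu D=\kappa\lambda\pi$ on $L_G$ for some number $\kappa$.

Suppose $\kappa=0$, and choose $\xi\in L_G$ with $\lambda\pi\xi<0$. For small $\varepsilon>0$, the point $w+\varepsilon\xi$ lies in $Y$ and also maximizes $\mu D$. It is efficient but projects outside $X_E$, which is impossible. So $\kappa\ne0$ and $\lambda\in W_G$.

The spaces $W_G$ thus cover $\{1,\dots,M\}^p$, and $2^\nu M^q\ge M^p$. $\square$

*Remark.* Suppose the vertices of $C(X)$ lie in $\{0,\dots,B\}^p$, where $B\ge1$. The weights $\lambda\ge e$ supporting an efficient face are described by inequalities with integer coefficients of absolute value at most $B$. Cramer's rule gives positive integer weights not exceeding $p!B^p$. After dividing $C$ by $B$, we obtain a bicriteria lift with $O(p^2\log(pB))$ additional inequalities, independently of $m$ and $n$.

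In mixed-integer programs the efficient set need not be closed, and weighted sums do not generate it. The device of a second point still works, this time in the outcome space.

**Theorem 4.2.** *Let $X\neq\emptyset$ consist of the points of a rational polytope $\{x:Ax\le b\}$ at which prescribed coordinates are integers, and let $C$ be rational. One can construct in polynomial time a bounded mixed-integer linear set $Y$ and two linear criteria such that $\pi(Y_E)=X_E$.*

*Proof.* After adding constants to the criteria, assume $C(X)\subset[0,B]^p$, where the integer $B$ has polynomial length. Let $X_i$ be the nonempty polytopes obtained by fixing the integer coordinates, and put $G_i=C(X_i)-R^p_+$. Each $G_i$ is described by inequalities that individually have polynomial length [15, Theorem 10.2]. The *sign vector* of $u\in R^p$ lists the signs of the slacks of all these inequalities at $u$.

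A point $u$ lies in $C(X_E)$ if and only if it belongs to some $G_i$ and is componentwise maximal in every $G_i$ containing it. By (E2), this depends only on the sign vector of $u$.

Let $u\in C(X_E)$. The points with the same sign vector lie in $[0,B]^p$, so the closure of this set is a polytope. Its vertices have polynomial length. By Carathéodory's theorem, $u$ is a convex combination, with strictly positive weights, of $p+1$ of these vertices (repetitions allowed). Write them with a common denominator as $a^0/\kappa,\dots,a^p/\kappa$.

No slack takes both signs on these vertices. Hence all their convex combinations with strictly positive weights have the sign vector of $u$, and so lie in $C(X_E)$. The integer $\kappa\ge1$ and the nonnegative integer entries of the $a^j$ have at most $L$ binary digits, where $L$ is a fixed polynomial in the input length.

Let $\beta\in\{0,1\}^d$, with $d=(p^2+p+1)L$, encode such a list $\kappa(\beta),a^0(\beta),\dots,a^p(\beta)$. Define $Y$ in the variables $(x,u,\beta,\mu,\varepsilon)$ by

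$$x\in X,\quad Cx\ge u\ge0,\quad \kappa(\beta)u=\sum_{j=0}^p\mu_ja^j(\beta),\quad \sum_{j=0}^p\mu_j=1,\quad \mu_j\ge\varepsilon\ge0.$$

Each product of a binary variable and a bounded continuous variable is expressed exactly by one new variable and four linear inequalities. The criteria are

$$t:=\varepsilon+\sum_{k=1}^d2^k\beta_k,\qquad c:=e(Cx-u)-(pB+1)t .$$

If $x$ is dominated, replacing it by a dominating point preserves feasibility and $t$, and increases $c$. So $\pi(Y_E)\subset X_E$.

Given $x\in X_E$, take $u=Cx$, choose $\beta$ and $\mu>0$ as above, and put $\varepsilon=\min_j\mu_j$. Then $c=-(pB+1)t$. Suppose another point of $Y$, marked by primes, has $t'\ge t$ and $c'\ge c$.

If $\beta'\neq\beta$, then $t'\ge t+1$, because $\varepsilon,\varepsilon'\in[0,1]$. This gives $c'\le pB-(pB+1)(t+1)<c$, a contradiction.

So $\beta'=\beta$ and $\varepsilon'\ge\varepsilon>0$. Then $u'\in C(X_E)$, which forces $Cx'=u'$ and $c'=-(pB+1)t'$. Hence $t'=t$ and $c'=c$, and the chosen point is efficient. $\square$

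## 5. LIMITS OF THE REDUCTION

In the examples we use the $(p\times p)$-matrix $C^{(p)}$ with diagonal entries $p$ and all other entries $-1$. Its rows sum to $e$, and adding the $i$-th row once more gives $p+1$ times the $i$-th unit row. Also, moving in the direction $e^T$ increases all criteria. Hence, on each of the sets

$$\{x\in R^p:x\le0\},\qquad\{x\in R^p:x\le0,\ ex\ge-1\}, \tag{5.1}$$

a point is efficient if and only if one of its coordinates is zero.

**Theorem 5.1.** *For any $p$ linear criteria on a nonempty polyhedron given by $m\ge2$ inequalities, the efficient set has a lift of size $6m+p$ with three criteria. For the criteria $C^{(3)}$ on $X=\{x\in R^3:x\le0\}$, it has no bicriteria lift of any size.*

*Proof.* Use the data (3.3) in Proposition 2.2(iii). The inclusion $\pi(Y_E)\subset X_E$ is proved as in Theorem 3.1. If $x\in X_E$, then as before $r_I=0$ and $(x,x)$ maximizes $g_J$. Choose $T\ge\max_{k\ge1}g_k(x,x)$. By (2.5), the point $(x,x)$ maximizes $\Phi_{t_J}$. This proves the first assertion.

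Suppose the example has a bicriteria lift $(Y,D)$. Put $c_\theta=\theta D_1+(1-\theta)D_2$. By (E1), $Y_E$ is a union of nonempty faces $G_1,\dots,G_k$, where $G_j$ is the set of maximizers of $c_{\theta_j}$ and $0<\theta_1<\dots<\theta_k<1$.

Let $\xi$ be a recession direction of $G_j$, with $1<j<k$. The affine function $\theta\mapsto c_\theta\xi$ vanishes at $\theta_j$ and is nonpositive at $\theta_1$ and $\theta_k$. So it vanishes identically, and $\xi$ is a recession direction of $G_1$. For polyhedra, projection commutes with taking recession cones. Thus every recession direction of any $\pi(G_j)$ is one of $\pi(G_1)$ or of $\pi(G_k)$.

The rays spanned by $(0,-1,-1)$, $(-1,0,-1)$ and $(-1,-1,0)$ lie in $X_E$. Each meets some $\pi(G_j)$ in an unbounded set. Hence two of these three vectors are recession directions of one polyhedron contained in $X_E$. Their sum is strictly negative, so $X_E$ contains a point $x<0$. This is a contradiction. $\square$

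**Proposition 5.2.** *Let $p\ge2$.*

(i) *Let $X$ be the simplex in (5.1), with the criteria $C^{(p)}$. If a lift with $q$ criteria admits a continuous map $\sigma:X_E\to Y_E$ with $\pi\sigma(x)=x$, then $q\ge p$.*

(ii) *Let $X$ be the Euclidean unit ball in $R^p$, with the coordinates as criteria. If $Y$ is a convex semialgebraic set with $q$ linear criteria and $\pi(Y_E)=X_E$, then $q\ge p$.*

*Proof.* (i) The relative boundary of the facet $\{x\in X:ex=-1\}$ lies in $X_E$. Identify it with the $(p-2)$-sphere by radial projection from the barycenter $a$ of that facet.

If $q<p$, apply the Borsuk–Ulam theorem to the map $x\mapsto D\sigma(x)$ taken modulo the line spanned by $e^T$. It gives antipodal points $x,x'$ for which $D\sigma(x)-D\sigma(x')$ is a multiple of $e^T$. Both lifted points are efficient, so this multiple is zero. The segment joining them is then efficient, and its projection contains $a$. But $a<0$, so $a\notin X_E$.

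(ii) Here $X_E$ is the nonnegative part of the sphere. It has dimension $p-1$ and contains no segment. For $y\in D(Y_E)$, the set $\{w\in Y:Dw=y\}$ is convex and efficient, so it projects to a single point. This defines a semialgebraic map of $D(Y_E)$ onto $X_E$.

The set $D(Y_E)$ has empty interior in $R^q$, and semialgebraic maps do not raise dimension [4, Section 2.8]. Hence $p-1\le q-1$. $\square$

The efficient set of a rational polytope is connected, and its optimality conditions give it a short mixed 0–1 description. Our last result shows that these two properties alone do not account for Theorem 3.1.

**Proposition 5.3.** *Suppose that every nonempty connected projection of a bounded rational mixed 0–1 linear system has a bounded rational lift, with any number of criteria, whose encoding length is polynomial in that of the system. Then $\mathrm{PSPACE}=\Sigma_3^{\mathrm P}$.*

*Proof.* Take a deterministic polynomial-space machine and an input word. Form a graph on the pairs (configuration, clock value) and two sinks, *yes* and *no*. Join a pair to *yes* if it accepts. Otherwise join it to *no* if it rejects, is malformed, or has exhausted a sufficiently long exponential clock. Join every remaining pair to its successor. This gives two trees. Add an edge from the initial pair to *no*. The resulting graph is connected exactly when the word is accepted.

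Number the vertices by integers of polynomial length, and place vertex $i$ at $(i,i^2,i^3)$. Any four of these points are affinely independent. So the union $S$ of the straight edges is connected exactly when the graph is.

The set $S$ is the projection of a mixed 0–1 system constructible in polynomial time. Binary variables encode two endpoints and the gates of circuits that test adjacency and compute the powers. One continuous variable moves along the edge, and its products with binary variables are linearized as in Theorem 4.2.

Under the hypothesis, $S$ is connected if and only if it has a bounded lift of polynomial length. Such a lift can be guessed. By (E1) and complementary slackness, $Y_E$ has a short existential description by Boolean combinations of linear inequalities. So $\pi(Y_E)=S$ is a $\forall\exists$ sentence of linear real arithmetic. Deciding such sentences is in $\Pi_2^{\mathrm P}$ by Sontag's theorem [16]. Hence the language of the machine lies in $\Sigma_3^{\mathrm P}$. $\square$
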